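# On the Iteration Complexity of Mean Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean shift is a standard method for finding the modes of a kernel density estimate and for clustering data by those modes. In its original form, it repeatedly moves a point to the average of the data within a fixed distance. The iteration is known to stop after finitely many steps, but it has not been known whether polynomially many suffice. We show that they do not. There are sets of $n$ points on which mean shift takes $2^{\Omega(n)}$ iterations from every data point, which is optimal up to the constant in the exponent. Deciding whether two data points lie in the same mean-shift cluster is PSPACE-complete. In contrast, after a Gaussian perturbation of the data with standard deviation $\sigma$ times the bandwidth, the longest run has expected length $O(n^7/\sigma^4)$ in every dimension.

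## 1 Introduction

Given data $x_1,\dots,x_n\in\mathbb R^d$ and a bandwidth $h>0$, mean shift [5, 6, 7] searches for a local maximizer, or *mode*, of the unnormalized Epanechnikov density estimate

$$f(y)=\sum_{i=1}^n\big(h^2-\|x_i-y\|^2\big)_+ . \tag{1}$$

Each iteration replaces the current point by the average of the data within distance $h$ of it. For clustering, one run is started from each data point, and points whose runs end at the same place are grouped together. The method is widely used in clustering and image segmentation [4].

Since only finitely many averages exist, every run terminates [6, 10]. This argument allows up to $2^n$ iterations, whereas runs observed in practice are short. To our knowledge, neither a polynomial bound nor a superpolynomial example has been given. Related methods point in opposite directions. The $k$-means method can take exponentially many iterations [16]. Blurring mean shift, which uses the same averaging rule but moves the data themselves, stops within $O(n^4)$ iterations in every dimension [12].

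This paper settles the question. Its contributions are as follows:

- We construct data on which mean shift takes $2^{\Omega(n)}$ iterations from every data point and from almost all random starts (Theorem 1).
- We prove that computing the mean-shift clustering, by any algorithm, is PSPACE-complete (Theorem 2).
- We prove a polynomial bound on the smoothed number of iterations, independent of the dimension and of the spread of the data (Theorem 3).

## 2 Background

This section defines the quantities we study and reviews earlier work. Throughout, $c$, $C$ and the constants in $O(\cdot)$ are absolute.

### 2.1 Mean Shift

We take $h=1$ unless stated otherwise, which is only a choice of scale. For a nonempty $S\subseteq\{1,\dots,n\}$, let $\mu(S)=|S|^{-1}\sum_{i\in S}x_i$.

**Definition 1 (Run).** The *window* at $y$ is $W(y)=\{i:\|x_i-y\|<h\}$. The *run* from a point $y_0$ with $W(y_0)\ne\emptyset$ is the sequence

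$$y_{t+1}=\mu(W(y_t)).$$

Its *length* is $T(y_0)=\min\{t:y_{t+1}=y_t\}$, and $y_{T(y_0)}$ is its *endpoint*. We write $T^*=\max_{y_0}T(y_0)$.

**Definition 2 (Cluster).** Two data points are in the same *cluster* if their runs have the same endpoint.

**Definition 3 (Clearance).** The *clearance* of $y$ is $\min_i\big|\|x_i-y\|-h\big|$. The clearance of a run is the least clearance of its iterates.

All runs in our lower bounds have positive clearance. These results therefore do not depend on how points on the boundary of a window are treated.

**Definition 4 (Smoothed data).** For $0<\sigma\le1$, the data are *$\sigma$-smoothed* if the $x_i\sim\mathcal N(\bar x_i,\sigma^2I_d)$ are independent, with arbitrary means $\bar x_i\in\mathbb R^d$.

### 2.2 Convergence of Mean Shift and Related Methods

Comaniciu and Meer [6] observed that the iteration of Definition 1 is finite. The closest work to ours is by Huang, Fu and Sidiropoulos [10], who add a rule for boundary points and prove termination at a mode in finitely many steps. For smooth kernels, convergence and asymptotic rates are studied in [3, 17]. Algorithms for approximating the highest mode are given in [11].

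For the $k$-means method, the analogous picture consists of worst-case lower bounds [2, 16], PSPACE-completeness [14], and a polynomial bound [1] in the smoothed model of Spielman and Teng [15]. Those lower bounds use many interacting centers, while mean shift has one center and a window of fixed radius. From [1] we take the idea of a union bound over only the points that change membership, and of recovering the center approximately from those points.

Our lower bounds pass through symmetric threshold networks. Exponentially long transients in such networks are due to Goles and Olivos [8]. Orponen [13] used such a transient as a clock, with weights on separated scales, to simulate space-bounded computation. We follow this plan, with the four-phase handshake of asynchronous circuit design as the counter. We give the network in full because we need its weight matrix to be positive definite. The main new step is its simulation by mean shift (Lemma 5).

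## 3 Complexity Analysis

### 3.1 Main Theorems

We first state the results and discuss their meaning.

**Theorem 1.** *For every $k\ge1$ there is a set of $n\le Ck$ distinct points in dimension $d\le Ck$, with rational coordinates of $O(k)$ bits, such that*

$$T(x_i)\ge2^k\qquad\text{for every } i=1,\dots,n.$$

*Moreover, if $y_0$ is drawn from the density proportional to $f$, then $T(y_0)\ge2^k$ with probability at least $1-Ce^{-ck}$.*

**Theorem 2.** *Given rational data and two of the data points, deciding whether they are in the same cluster is PSPACE-complete. It remains PSPACE-hard under the promise that the two endpoints either coincide or are more than one bandwidth apart.*

**Theorem 3.** *For $\sigma$-smoothed data in any dimension and every $t\ge1$,*

$$\mathbb P(T^*\ge t)\le\frac{Cn^6}{\sigma^4t},\qquad\text{and}\qquad \mathbb E\,T^*\le\frac{Cn^7}{\sigma^4}.$$

Since $T^*<2^n$ always holds, Theorem 1 shows that the worst-case length is $2^{\Theta(n)}$. Restarting does not help. Every data point is a slow start, and $N$ random starts are all slow with probability at least $1-CNe^{-ck}$.

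Most steps of these long runs are very short, and implementations usually stop once a step falls below a tolerance. Theorem 2 shows that this can change the answer. Unless P = PSPACE, no polynomial-time algorithm can always locate the endpoint of a run to within half a bandwidth.

Theorem 3 shows that the bad instances are fragile. An inverse-polynomial perturbation of the data makes all runs polynomially short at once.

The hardness concerns the particular mode that mean shift selects. Some mode can always be found quickly by moving one point at a time, as in Hartigan's method for $k$-means [9].

**Proposition 1.** *Start from $S=W(y_0)$. While possible, add to $S$ one $i\notin S$ with $\|x_i-\mu(S)\|\le1$, or delete one $i\in S$ with $\|x_i-\mu(S)\|\ge1$. This stops after at most $n^2$ moves. The final $\mu(S)$ is a strict mode, and $f(\mu(S))\ge f(y_0)$.*

### 3.2 Lemmas

After two elementary facts (Lemmas 1 and 2), we build a slow Boolean circuit (Lemma 3), express it as a positive definite threshold network (Lemma 4), and simulate that network by mean shift (Lemma 5).

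**Lemma 1 (Ascent; see [6, 10]).** *Every run satisfies*

$$f(y_{t+1})\ge f(y_t)+|W(y_t)|\,\|y_{t+1}-y_t\|^2 .$$

*Hence its windows are nonempty, and $T^*<2^n$.*

*Proof.* With $S=W(y_t)$,

$$f(y_{t+1})\ge\sum_{i\in S}\big(h^2-\|x_i-\mu(S)\|^2\big)=f(y_t)+|S|\,\|\mu(S)-y_t\|^2 .$$

Thus $f$ stays positive, and $y_1,\dots,y_{T(y_0)}$ are distinct means of nonempty sets. ∎

**Lemma 2 (Rounding).** *Suppose that a run has clearance at least $\delta$. Moving its start and every data point by less than $\delta/2$ does not change its sequence of windows.*

*Proof.* If an iterate moves by less than $\delta/2$, its distances to the data change by less than $\delta$, so its window is unchanged. The next iterate is then the mean of the same index set, and it also moves by less than $\delta/2$. ∎

**Definition 5 (Latch circuit).** A *latch circuit* has units $1,\dots,m$, each holding one bit. It starts from $s(0)=0$ and updates all units simultaneously, $s(t+1)=F(s(t))$. Each unit $u$ is of one of two kinds.

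- For a *gate*, $F_u$ is the AND or the OR of at most two literals of distinct units $v<u$. The empty AND is the constant $1$.
- For a *latch*, $F_u(s)=s_a\wedge(s_u\vee s_{u+1}\vee\tau)$. The *driver* $a<u$ is a gate. The *trigger* $\tau$ is a literal of a gate in any position. Unit $u+1$ is the gate $F_{u+1}(s)=s_u$, called the *buffer*, and no other gate reads $u$.

A latch and its buffer are cleared when the driver is held at $0$. While the driver is $1$, they wait for the trigger, then become $1$ and stay so.

A *module* is a block of units that reads one earlier gate $r$, its input, and has one of its gates as output. It must have three properties.

1. If the module is all zero and $r=0$, it stays all zero.
2. If it is all zero and $r$ is held at $1$, the output eventually rises. At that moment the module is in a state that is stationary while $r=1$.
3. If from that state $r$ is held at $0$, the output eventually falls. At that moment the module is all zero.

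A *call* is one execution of property 2 followed by one of property 3. For example, a *delay line* of length $L$ is a module. It consists of gates $\ell_1,\dots,\ell_L$, where $\ell_1$ copies $r$, each $\ell_i$ copies $\ell_{i-1}$, and $\ell_L$ is the output.

**Lemma 3 (Counter).** *For all $k,L\ge1$ there is a latch circuit with $11k+L+1$ units that contains a delay line of length $L$ and calls it exactly $2^k$ times.*

*Proof.* Given a module with input $r'$ and output $o'$, we build a module with input $r$ that calls it twice. Place the eleven units

$$p_1,b_1,\ p_2,b_2,\ p_3,b_3,\ p_4,b_4,\ g_1,\ g_2,\ r'$$

in this order before the given module, and write $b_0=r$. Each $p_i$ is a latch with buffer $b_i$ and driver $b_{i-1}$. Its trigger is $o'$ for odd $i$ and $\neg o'$ for even $i$. The gates $g_1$, $g_2$ and $r'$ compute $b_0\wedge\neg b_1$, $b_2\wedge\neg b_3$ and $g_1\vee g_2$, respectively. The output is $b_4$.

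Property 1 is immediate. Now hold $r$ at $1$.

- First $g_1$ and $r'$ rise. The latch $p_1$ waits until $o'$ rises, and then $p_1$ and $b_1$ rise.
- Next $g_1$ and $r'$ fall. The latch $p_2$ waits until $o'$ falls, at which time the inner module is all zero. Then $p_2$ and $b_2$ rise.
- The same two stages repeat with $g_2,p_3,p_4$ in place of $g_1,p_1,p_2$.

When $b_4$ rises, the inner module has been called twice. All $p_i$ and $b_i$ equal $1$, and all other units equal $0$. This state is stationary, which gives property 2.

If $r$ is then held at $0$, the units $p_1,b_1,\dots,p_4,b_4$ fall in this order. Since $b_0$ falls before $b_1$ and $b_2$ before $b_3$, the gates $g_1$ and $g_2$ stay at $0$. This gives property 3.

Apply the construction $k$ times to the delay line, and use a constant-$1$ gate as the outermost input. ∎

**Lemma 4 (Positive definite network).** *For a latch circuit with $m$ units, one can compute in polynomial time a symmetric integer matrix $G\succeq I$ and thresholds $\theta_u$ such that, for all $s\in\{0,1\}^m$ and all $u$,*

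$$\big(2F_u(s)-1\big)\big((Gs)_u-\theta_u\big)\ge\tfrac12 . \tag{2}$$

*The matrix has at most $5m$ nonzero entries, and all entries and thresholds have magnitude $2^{O(m)}$.*

*Proof.* Put $K_u=4m\cdot400^{m-u}$ and $G_{uu}=K_u$. The off-diagonal entries are sums of two kinds of contribution, each added to both $G_{uv}$ and $G_{vu}$.

- If $v$ is an input of gate $u$ or the driver of latch $u$, add $\pm4K_u$.
- If $v$ is the gate in the trigger of latch $u$, add $\pm1$.

The sign is negative exactly for a negated literal. Each unit creates at most two such contributions, so $G$ has at most $5m$ nonzero entries.

For $v<u$ we have $|G_{uv}|/\sqrt{K_uK_v}\le5\cdot20^{-(u-v)}$. These normalized off-diagonal entries sum to at most $10/19$ in each row. Hence $G\succeq\frac9{19}\operatorname{diag}(K_u)\succeq I$.

Suppose that gate $u$ fires when at least $q$ of its literals are true, and that $\nu$ of its literals are negated. If $j$ literals are true, then

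$$(Gs)_u=K_u(s_u+4j-4\nu)+E,\qquad |E|\le\sum_{v>u}4K_v+m\le K_u/2 .$$

So $\theta_u=K_u(4q-4\nu-\frac32)$ satisfies (2).

For a latch $u$, the only off-diagonal entries in row $u$ come from its driver $a$, its buffer and its trigger. Let $\nu=1$ if the trigger is negated and $\nu=0$ otherwise. With $\theta_u=4K_u+\frac12-\nu$,

$$(Gs)_u-\theta_u=4K_u(s_a-1)+K_us_u+4K_{u+1}s_{u+1}+\tau-\tfrac12 .$$

This is at least $\frac12$ if $F_u(s)=1$ and at most $-\frac12$ otherwise. ∎

We now encode each bit by nearly coincident points on the boundary of the window, exactly half of which are inside. The difficulty is that the boundary is curved. Every test $\|x_i-y\|^2<h^2$ contains the term $\|y\|^2$, whose fluctuations are exponentially larger than the margins of the low-weight units. We cancel this term with additional points that compute its next value one step ahead.

Write $\mathbb R^{m+3}=\mathbb R^m\oplus\operatorname{span}(e_1,e_2,e_3)$, with $e_1,e_2,e_3$ orthonormal and orthogonal to $\mathbb R^m$. Put $\zeta=10^{-14}2^{-m}$. Repeated points and real coordinates are allowed for now.

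**Lemma 5 (Simulation).** *Consider a latch circuit with $m$ units, at most one of which is marked as the* alarm*. There is an integer $M=O(m)$ with the following property.*

*Let the* ballast *be any collection of between $512M$ and $10^{13}M$ points in $\mathbb R^{m+3}$, of norm at most $\frac12$ and with sum zero. Let the* outer points *be any points of norm at least $1+10^{-4}$. Then there are $4M$* switch points *within $\zeta$ of $e_1$, $2M$* counterweights *within $\zeta$ of $-e_1$, and a bandwidth $h\in[1,1+\zeta]$, such that the run from $y_0=0$ on all these points behaves as follows. For every $t$ up to and including the first time at which the alarm is on in $s(t)$, if there is one:*

*(a) $\|y_t\|\le\zeta$, and $y_t$ has clearance at least $2^{-O(m)}$.*

*(b) If the alarm is off in $s(t)$, then $s(t+1)$ is a fixed function of $W(y_t)$.*

*(c) If the alarm is on in $s(t)$, then $W(y_t)$ consists of the ballast and the counterweights.*

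*The new points and $h$ can be computed to $b$ bits in time polynomial in $m$ and $b$.*

*Proof.* **Step 1: recorders.** Take $G$ and $\theta$ from Lemma 4. Choose $c_1,\dots,c_m\in\mathbb R^m$ with $\langle c_u,c_v\rangle=G_{uv}$, and let $c_1^*,\dots,c_m^*$ be the dual basis.

Each $F_u$ depends on at most four bits, and $G$ has at most $5m$ nonzero entries. Expanding each product $F_uF_v$ with $G_{uv}\neq0$ in monomials gives

$$F(s)^\top G\,F(s)=\sum_{r\in R}q_r\,\chi_r(s),\qquad \chi_r(s)=\prod_{v\in J_r}s_v, \tag{3}$$

where $|R|\le1280m$, $|J_r|\le8$ and $|q_r|\le2^{O(m)}$. We call the elements of $R$ *recorders*. Let $U$ be the disjoint union of $\{1,\dots,m\}$ and $R$, and put $M=|U|$ and $\eta=1/(32M)$. For $r\in R$, define

$$c_r=\eta\sum_{v\in J_r}c_v^*,\qquad \theta_r=\eta\big(|J_r|-\tfrac12\big).$$

Since $G^{-1}\preceq I$, we have $\|c_r\|^2\le8\eta^2$.

An *extended state* is a vector $w\in\{0,1\}^U$. We write $s$ for its restriction to $\{1,\dots,m\}$ and put $z=\sum_{u\in U}w_uc_u$. Call $w$ *consistent* if

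$$\sum_{r\in R}q_rw_r=s^\top Gs.$$

Its *successor* $w'$ has $w'_u=F_u(s)$ for $u\in\{1,\dots,m\}$ and $w'_r=\chi_r(s)$ for $r\in R$. The zero state is consistent, and by (3) so is every successor.

For $u\in\{1,\dots,m\}$, the number $\langle c_u,z\rangle$ differs from $(Gs)_u$ by at most $\eta M=1/32$. For $r\in R$, the number $\langle c_r,z\rangle$ differs from $\eta\sum_{v\in J_r}s_v$ by at most $8\eta^2M=\eta/4$. Together with (2), this gives

$$(2w'_u-1)\big(\langle c_u,z\rangle-\theta_u\big)\ge\eta/4\qquad\text{for all }u\in U. \tag{4}$$

Expanding $\|z\|^2$ in the same way gives

$$0\le\|z\|^2-s^\top Gs\le16\eta M+8\eta^2M^2\le1 . \tag{5}$$

**Step 2: the points.** Let $N$ be the size of the ballast plus $4M$, and put $\kappa=2/N$. Then $\kappa\le\eta/8$.

Choose $\Gamma\ge1$ that bounds $|\langle c_u,z\rangle-\theta_u|$ over all $u$ and $w$. Set $\alpha_r=\kappa q_r/2$ for recorders, $\alpha_u=-\Gamma$ for the alarm, and $\alpha_u=0$ for all other units. Write $A=\sum_{u\in U}w_u\alpha_u$.

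Next choose $H$ so large that $H\ge2+2\kappa A+\|c_u/2-\kappa z\|^2$ for all $u$ and $w$, and that

$$\rho_{u,j}^2=H-2j\alpha_u-\tfrac14\|c_u\|^2+(2j-1)\kappa\theta_u$$

is nonnegative for all $u\in U$ and $j\in\{0,1\}$.

For a small $\varepsilon>0$, put $h^2=1+\varepsilon^2H$. The switch points are

$$x_{u,j}^{\pm}=(1+\varepsilon^2j\alpha_u)\,e_1+\varepsilon\big(j-\tfrac12\big)c_u\pm\varepsilon\rho_{u,j}\,e_3,\qquad u\in U,\ j\in\{0,1\}.$$

The counterweights are two copies of $-e_1+\frac\varepsilon2c_u$ for each $u\in U$.

Let $S(w)$ consist of the ballast, the counterweights and the points $x^\pm_{u,w_u}$ for $u\in U$. It has $N$ elements, and its mean is

$$y(w)=\kappa\big(\varepsilon z+\varepsilon^2Ae_1\big).$$

In particular, $y(0)=0$.

We take $\varepsilon$ small enough that the stated bounds involving $\zeta$ hold, that $\|y(w)\|\le\zeta$, and that

$$\varepsilon^2(j\alpha_u-\kappa A)^2\le\kappa\eta/16 \tag{6}$$

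for all $u$, $j$ and $w$. All requirements are met by $\Gamma=2^{C_1m}$, $H=2^{C_2m}$ and $\varepsilon=2^{-C_3m}$, with absolute constants chosen in this order. The construction uses only a Cholesky factorization, arithmetic and square roots, which gives the claim on computation.

**Step 3: one iteration.** Let $w$ be consistent, and let $a\in\{0,1\}$ be its alarm bit, with $a=0$ if there is no alarm. Consistency gives $2\kappa A=\kappa^2s^\top Gs-2\kappa\Gamma a$. Expanding the squared distance and substituting $\rho_{u,j}^2$ yields

$$\frac{h^2-\|x_{u,j}^\pm-y(w)\|^2}{\varepsilon^2\kappa}
=(2j-1)\big(\langle c_u,z\rangle-\theta_u\big)-2\Gamma a-\kappa\big(\|z\|^2-s^\top Gs\big)-\frac{\varepsilon^2}{\kappa}(j\alpha_u-\kappa A)^2. \tag{7}$$

By (5) and (6), the last two terms together lie in $[-3\eta/16,0]$.

If $a=0$, then (4) shows that (7) is at least $\eta/16$ when $j=w'_u$, and at most $-\eta/4$ otherwise. If $a=1$, then (7) is at most $-\Gamma$ for every switch point.

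For a counterweight $x$, the choice of $H$ and (6) give

$$\|x-y(w)\|^2=1+\varepsilon^2\big(2\kappa A+\|c_u/2-\kappa z\|^2\big)+\varepsilon^4\kappa^2A^2\le h^2-\varepsilon^2 .$$

The ballast is inside the window and the outer points are outside it, both by a constant margin.

Hence $y(w)$ has clearance at least $2^{-O(m)}$. Its window is $S(w')$ if $a=0$, and consists of the ballast and the counterweights if $a=1$. The set $S(w')$ determines $w'$, and its mean is $y(w')$. Induction from $w=0$ proves (a)–(c). ∎

### 3.3 Proof of Theorem 1

*Proof.* Take the circuit of Lemma 3 with $L=1$ and no alarm, so that $m=11k+2$. Its innermost gate changes value $2^{k+1}$ times. Hence $s(t+1)\ne s(t)$ for all $t<2^{k+1}$. We arrange the data so that every start is led to the origin.

**The data.** Let $\Lambda=1000$. We place groups of points at seven sites in the plane of $e_1$ and $e_2$.

| Site | Position | Points |
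|---|---|---|
| $P_0^+$ | $(1,\,0)$ | the $4M$ switch points, within $\zeta$ |
| $P_0^-$ | $(-1,\,0)$ | the $2M$ counterweights, within $\zeta$ |
| $P_1^\pm$ | $(\pm0.9,\,0.9)$ | $4M\Lambda$ copies each |
| $P_2$ | $(0,\,1.1)$ | $4M\Lambda^2$ copies |
| $P_3$ | $(0,\,0.2)$ | $4M\Lambda^3$ copies |
| $P_4$ | $(0,\,-0.2/\Lambda)$ | $4M\Lambda^4$ copies |

The points at $P_3$ and $P_4$ sum to zero and form the ballast of Lemma 5. The points at $P_1^\pm$ and $P_2$ are its outer points. Both $n$ and $d=m+3$ are $\Theta(k)$.

In the run from the origin, $W(y_{t+1})=W(y_t)$ implies $s(t+2)=s(t+1)$ by Lemma 5(b). Consecutive windows therefore differ for all $t<2^k$.

**Reaching the origin.** Consider the two paths $P_0^\pm,P_1^\pm,P_2,P_3,P_4$. Consecutive sites are at most $0.93$ apart. All other pairs of sites are at least $1.019$ apart, except that

$$\|P_0^\pm-P_4\|^2=1+4\cdot10^{-8}.$$

This gives the following transitions, each with clearance at least $\zeta$.

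- Within $\zeta$ of $P_0^\pm$, the window consists of the groups at $P_0^\pm$ and $P_1^\pm$. Its mean is within $0.01$ of $P_1^\pm$.
- Within $0.01$ of $P_1^\pm$ or $P_2$, the window consists of that group and its neighbors on the paths. The next group on the path holds more than $99.8\%$ of these points, so the mean is within $0.01$ of the next site.
- Within $0.01$ of $P_3$, the window consists of the groups at $P_2$, $P_3$ and $P_4$. Its mean is $(0,\beta)$, where $\beta=1.1/(1+\Lambda+\Lambda^2)>10^{-6}$.
- At $(0,\beta)$, and within $\zeta$ of $P_4$, the distance to $P_0^\pm$ exceeds $1+4\cdot10^{-13}$. The window is therefore exactly the ballast, whose mean is the origin.

Thus every run that starts within $\zeta$ of a site reaches the origin within five steps. This covers every data point and the mean of every group.

All these runs have clearance at least $2^{-O(k)}$. Rescale the data by $1/h$ and round them to distinct rational points with $O(k)$ bits. By Lemma 2, a fine enough rounding preserves the windows of all these runs. Each of them therefore has length at least $2^k$. We may also assume that each group remains within $3\zeta$ of its site.

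**Random starts.** A sample from the density proportional to $f$ has the form $x_i+\xi$. Here $i$ is uniform, and $\xi$ has density proportional to $(1-\|\xi\|^2)_+$. This density is at most $(d+2)/2$ times the uniform density on the unit ball.

Under the uniform law, $\|\xi\|^2\le0.99$ has probability $0.99^{d/2}$, and $\|\xi\|\ge1-6\zeta$ has probability at most $6d\zeta$. By concentration on the sphere, the projection of $\xi$ on the plane of $e_1,e_2$ has norm above $0.01$ with probability at most $Ce^{-cd}$. So, with probability at least $1-Ce^{-ck}$, none of these three events occurs.

In that case the whole group of $x_i$ lies in the window. If $P$ is its site and $P'$ is another site, then $r=\|P-P'\|\ge0.2$ and

$$\|P+\xi-P'\|^2\ge0.99+r^2-0.02r>1.02 .$$

Hence no other group meets the window. The first iterate is the mean of a group, and the run has length at least $2^k$. ∎

### 3.4 On Theorem 2

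We use the counter as a clock for a general computation. The following problem is PSPACE-hard: given a Boolean circuit $\Phi:\{0,1\}^k\to\{0,1\}^k$, decide whether some iterate $\Phi^j(0)$ has first bit $1$. Indeed, $\Phi$ can be the transition map of a polynomial-space machine, encoded so that $0$ is the initial configuration and the first bit signals acceptance.

**Lemma 6.** *From $\Phi$ one can construct in polynomial time a latch circuit whose alarm is on at some time if and only if some iterate $\Phi^j(0)$ has first bit $1$.*

*Proof.* Write $\Phi$ with gates of fan-in at most two, and let $D$ be their number plus $10$. Take the circuit of Lemma 3 with $L=10D$. We append further units, which do not affect its behavior.

For $j=1,\dots,4$, add a gate $\pi_j$ computing $\ell_{2jD}\wedge\neg\ell_{(2j+1)D}$. While the delay line fills with ones, $\pi_1,\dots,\pi_4$ are on in this order, each for $D$ consecutive steps. They are off at all other times, including while the line empties. Before each pulse, all four are off for at least $D$ steps.

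Add two registers $X$ and $Y$ of $k$ latches each, which are read through their buffers.

- The latch $Y_i$ has driver $\neg\pi_1$ and trigger $\pi_2\wedge\Phi_i(X)$.
- The latch $X_i$ has driver $\neg\pi_3$ and trigger $\pi_4\wedge Y_i$.

Each driver and each trigger is a gate. We order the new units as follows: pulses, drivers, latches with their buffers, the gates of $\Phi$, and triggers. This order satisfies Definition 5.

By the choice of $D$, the registers and the gates of $\Phi$ settle before each pulse begins. The four pulses of a call therefore clear $Y$, load $\Phi(X)$ into $Y$, clear $X$, and load $Y$ into $X$. After $j$ calls we have $X=\Phi^j(0)$, and $2^k$ calls cover the whole orbit. Take the buffer of $X_1$ as the alarm. ∎

We can now prove Theorem 2.

*Proof.* A run can be followed exactly while storing only its current window, so the problem is in PSPACE.

For hardness, apply Lemma 5 to the circuit of Lemma 6, again with $\Lambda=1000$. The ballast consists of $2M\Lambda$ copies of the origin. The outer points are $2M\Lambda^3$ copies of

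$$Z=-\Big(1+\frac1{2\Lambda}\Big)e_1 .$$

We ask whether the data points $0$ and $Z$ are in the same cluster.

At any point within $2\Lambda^{-2}$ of $Z$, the window consists of the outer points and the counterweights. Its mean $y^*$ is again within $2\Lambda^{-2}$ of $Z$. Hence the run from $Z$ ends at $y^*$.

If the alarm is never on, the run from $0$ stays within $\zeta$ of the origin. Its endpoint is then more than $h+10^{-4}$ away from $y^*$.

If the alarm comes on, Lemma 5(c) shows that the next iterate is within $\zeta$ of $-e_1/(\Lambda+1)$. The window there consists of the ballast, the counterweights and the outer points. Its mean is within $2\Lambda^{-2}$ of $Z$, so this run also ends at $y^*$.

Both runs have clearance at least $2^{-O(m)}$. Rescaling by $1/h$ and rounding as in Lemma 2 gives, in polynomial time, a rational instance with the same windows. This instance satisfies the promise. ∎

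### 3.5 On Theorem 3

A long run must contain consecutive short steps. These force the points that enter or leave the window into a degenerate position, which is unlikely for smoothed data. Let $0<\varepsilon<\frac12$.

**Definition 6 (Balanced set).** A nonempty set $J$ of indices is *$\varepsilon$-balanced* if there are $y\in\mathbb R^d$ and signs $a_i\in\{-1,1\}$ such that

$$\big|\|x_i-y\|-1\big|\le\varepsilon\ \text{ for all } i\in J,\qquad\text{and}\qquad\Big\|\sum_{i\in J}a_i(x_i-y)\Big\|\le\varepsilon .$$

A singleton is never $\varepsilon$-balanced, because $\varepsilon<\frac12$.

**Lemma 7.** *If $T^*\ge3n^2/\varepsilon^2+3$, then there are two distinct $\varepsilon$-balanced sets.*

*Proof.* Take a run of length $T^*$ and write $S_t=W(y_t)$. Call step $t$ *short* if $|S_t|\,\|y_{t+1}-y_t\|\le\varepsilon$. By Lemma 1, every other step increases $f$ by more than $\varepsilon^2/n$. Since $0\le f\le n$, there are at most $n^2/\varepsilon^2$ such steps. Hence some three consecutive steps $t,t+1,t+2<T^*$ are all short.

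Let $J=S_t\triangle S_{t+1}$ and $y=y_{t+1}$. Each point indexed by $J$ lies in exactly one of two unit balls whose centers $y_t$ and $y$ are within $\varepsilon$ of each other. This gives the first condition of Definition 6.

Give the sign $+1$ to entering points and $-1$ to leaving points. Since $y=\mu(S_t)$,

$$\sum_{i\in J}a_i(x_i-y)=\sum_{i\in S_{t+1}}(x_i-y)=|S_{t+1}|\,(y_{t+2}-y_{t+1}).$$

This gives the second condition. The same argument applies to $J'=S_{t+1}\triangle S_{t+2}$.

The means $y_{t+1},y_{t+2},y_{t+3}$ are distinct, so $S_t,S_{t+1},S_{t+2}$ are distinct. Thus $J$ and $J'$ are nonempty and different. ∎

We use the following bound, which holds in every dimension. If $X\sim\mathcal N(v,s^2I_d)$, then for all $r,\delta\ge0$,

$$\mathbb P\big(\big|\|X\|-r\big|\le\delta\big)\le C\delta/s . \tag{8}$$

Indeed, the law of $\|X\|/s$ is a Poisson mixture of central $\chi$ distributions, whose densities are uniformly bounded by Stirling's formula.

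**Lemma 8.** *For $\sigma$-smoothed data, a fixed set of $\ell\ge2$ indices is $\varepsilon$-balanced with probability at most $(C\varepsilon/\sigma^2)^{\ell-1}$.*

*Proof.* Let the set be $\{1,\dots,\ell\}$. There are $2^\ell\le4^{\ell-1}$ sign patterns, so it suffices to treat one. Put $V=\sum_ia_ix_i$ and $b=\sum_ia_i$.

For $j\le\ell-1$, the conditional law of $x_j$ given $V,x_1,\dots,x_{j-1}$ is Gaussian with covariance

$$\sigma^2\Big(1-\frac1{\ell-j+1}\Big)I_d\succeq\frac{\sigma^2}2I_d . \tag{9}$$

*Case $b\ne0$.* The second condition of Definition 6 gives $\|y-V/b\|\le\varepsilon$. Hence $\big|\|x_j-V/b\|-1\big|\le2\varepsilon$ for every $j$. Condition on $V$ and reveal $x_1,\dots,x_{\ell-1}$ in order. By (8) and (9), the probability is at most $(C\varepsilon/\sigma)^{\ell-1}$.

*Case $b=0$ and $d\ge\ell-1$.* The second condition reads $\|V\|\le\varepsilon$. The coordinates of $V$ are independent, and each lies in $[-\varepsilon,\varepsilon]$ with probability at most $\varepsilon/\sigma$. Using $\ell-1$ of them gives the bound $(\varepsilon/\sigma)^{\ell-1}$.

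*Case $b=0$ and $d\le\ell-2$.* Here $\mathbb P(\|V\|\le\varepsilon)\le(\varepsilon/\sigma)^d$. By the usual volume argument, the unit sphere has an $\varepsilon$-net of size at most $2d(3/\varepsilon)^{d-1}\le6^d\varepsilon^{1-d}$.

For some $\omega$ in this net, $y$ is within $2\varepsilon$ of $x_1+\omega$. Then $\big|\|x_j-x_1-\omega\|-1\big|\le3\varepsilon$ for every $j$. For each fixed $\omega$, condition on $V$ and $x_1$, and reveal $x_2,\dots,x_{\ell-1}$ in order. By (8) and (9), the total probability is at most

$$6^d\varepsilon^{1-d}\Big(\frac\varepsilon\sigma\Big)^d\Big(\frac{C\varepsilon}\sigma\Big)^{\ell-2}
=\varepsilon\Big(\frac6\sigma\Big)^d\Big(\frac{C\varepsilon}\sigma\Big)^{\ell-2}
\le\varepsilon\Big(\frac{6C\varepsilon}{\sigma^2}\Big)^{\ell-2}.$$

Since $\sigma\le1$, each case gives the stated bound. ∎

Theorem 3 follows from these two lemmas.

*Proof.* We first show that

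$$\mathbb P(\text{there are two distinct $\varepsilon$-balanced sets})\le Cn^4\varepsilon^2/\sigma^4 . \tag{10}$$

We may assume that $n\varepsilon/\sigma^2$ is below a small constant, since otherwise (10) is trivial. By Lemma 8, a balanced set of size at least three exists with probability at most

$$\sum_{\ell\ge3}n^\ell(C\varepsilon/\sigma^2)^{\ell-1}=O(n^3\varepsilon^2/\sigma^4).$$

It remains to treat two distinct pairs. If $\{i,j\}$ is balanced with opposite signs, then $\|x_i-x_j\|\le\varepsilon$. If it is balanced with equal signs, then $\big|\|x_i-x_j\|-2\big|\le3\varepsilon$. By (8), the pair is therefore balanced with probability at most $C\varepsilon/\sigma$, conditionally on all data other than $x_i$.

Of two distinct pairs, the second contains an index that is not in the first. So both are balanced with probability at most $(C\varepsilon/\sigma)^2$. A union bound over at most $n^4$ choices proves (10).

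For $t\ge100n^2$, take $\varepsilon^2=6n^2/t$. Then $\varepsilon<\frac12$ and $3n^2/\varepsilon^2+3\le t$. Lemma 7 and (10) give $\mathbb P(T^*\ge t)\le Cn^6/(\sigma^4t)$. For smaller $t$, this bound is trivial. Finally, since $T^*<2^n$,

$$\mathbb E\,T^*=\sum_{t=1}^{2^n}\mathbb P(T^*\ge t)\le\frac{Cn^6}{\sigma^4}\sum_{t=1}^{2^n}\frac1t=O\Big(\frac{n^7}{\sigma^4}\Big).\qquad∎$$

### 3.6 On Proposition 1

*Proof.* Put $\Psi(S)=\sum_{i\in S}\big(1-\|x_i-\mu(S)\|^2\big)$. Initially $\Psi\ge f(y_0)>0$, and always $\Psi\le n$.

Let $p=|S|$. Adding a point at distance $r\le1$ from $\mu(S)$ increases $\Psi$ by

$$1-\frac p{p+1}r^2\ge\frac1n.$$

Deleting a point at distance $r\ge1$ is possible only if $p\ge2$, and it increases $\Psi$ by

$$\frac p{p-1}r^2-1\ge\frac1n.$$

Hence there are at most $n^2$ moves.

At termination, the points of $S$ are strictly inside the unit ball around $\mu(S)$, and all other points are strictly outside it. So $f(y)=\Psi(S)-|S|\,\|y-\mu(S)\|^2$ near $\mu(S)$, which proves the remaining claims. ∎

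## 4 Conclusion

We have shown that mean shift for the Epanechnikov density estimate needs $2^{\Theta(n)}$ iterations in the worst case, even from its best data point, and that its clustering is PSPACE-complete to compute. Its smoothed number of iterations is polynomial, and a variant that moves one point at a time always reaches a mode within $n^2$ moves.

The constants in our lower bound are very large, and we do not claim that the exponents in Theorem 3 are sharp. The lower bound also needs growing dimension, since there are at most $(n+1)^{d+1}$ windows in $\mathbb R^d$. The exact polynomial order in fixed dimension, and the corresponding questions for smooth kernels, are not addressed here.
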